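# The Rate of Convergence of Sliced Reorderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive monitor observes one run of a concurrent program and looks for an erroneous run that is reads-from equivalent to it. Farzan and Mathur showed that restricting the search to *$k$-sliced reorderings* gives a constant-space monitor for every regular specification, and that $k=n-1$ loses nothing on runs of length $n$. We ask how far this bound can be lowered once the specification $L$ is fixed. Let $s_L(n)$ be the least $k$ that loses nothing on runs of length at most $n$.

We prove a gap at $\log\log n$. For every regular $L$, either $s_L$ is bounded, or there is an $\varepsilon>0$ with $s_L(n)\ge\varepsilon\log\log n$ for infinitely many $n$. For data races in finite-state programs that synchronize only through locks, the inequality holds for all large $n$. The gap is tight. For every nondecreasing, polynomial-time computable $f$ between $\log\log n$ and $n$ with $f(2n)=O(f(n))$, we construct a three-thread program with non-nested locks whose races need $\Theta(f(n))$ slices.

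For general regular specifications, "infinitely many" cannot be strengthened to "all large", and boundedness of $s_L$ is $\Sigma^0_2$-complete. The construction behind these facts also shows that, over a fixed two-thread alphabet, no sound relation whose pre-images preserve regularity generates reads-from equivalence.

## 1 Introduction

A test of a concurrent program exercises a single schedule. Predictive monitoring extracts more from such a test: given an observed run $\sigma$ and a language $L$ of erroneous runs, it asks whether some reordering of $\sigma$ lies in $L$. The ideal space of reorderings is the *reads-from* class of $\sigma$. However, a streaming algorithm needs linear space to search this class, even with two threads [FM24].

Farzan and Mathur [FM26] approximate the class from below. A $k$-sliced reordering splits $\sigma$ into $k+1$ subsequences and concatenates them, subject to reads-from equivalence. They prove two main theorems. For fixed $k$, every regular specification can be monitored in constant space. As $k$ grows, the approximation converges, and it is exact on runs of length $n$ once $k=n-1$.

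The bound on the monitor's memory is exponential in $k$, so the speed of this convergence matters. Linearly many slices can be necessary to reach a *prescribed* reordering [FM26, Section 5.2]. A monitor, though, only has to reach *some* reordering in $L$. This leads to our question:

> *For a fixed regular specification $L$, how fast can the number $s_L(n)$ of slices needed for exact prediction on runs of length at most $n$ grow?*

Since $L$ is given by a finite automaton, one might expect a pumping argument to show that $s_L$ is either bounded or at least polynomial. We show that the threshold is doubly logarithmic.

**R1. A gap.** If $s_L$ is unbounded, then $s_L(n)\ge\varepsilon\log\log n$ infinitely often, for some $\varepsilon>0$. For data races in *lock programs*, whose threads are finite automata that synchronize only through locks, this holds for all large $n$ (Theorem 3.1).

**R2. The rates above the gap occur.** Let $f$ be nondecreasing and polynomial-time computable, with $f(n)=\Omega(\log\log n)$, $f(n)\le n$ and $f(2n)=O(f(n))$. Then the races of some three-thread lock program need $\Theta(f(n))$ slices (Theorem 5.1). This covers $\log\log n$, $\log n$, and $n^\alpha$ for every rational $\alpha\in(0,1]$. The locks of these programs are not nested.

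**R3. General specifications can stall.** For every computable, nondecreasing, unbounded $g$, there is a regular $L$ over two threads for which $s_L$ is unbounded but infinitely often at most $g$. Deciding whether some fixed $k$ is exact for a given regular $L$ is $\Sigma^0_2$-complete (Theorem 6.2).

Our main result is R2, and its difficulty lies in the upper bound. *Every* short run with a predictable race must reveal one with few slices, although a finite-state thread has little control over what it executes. We therefore let the threads check one another. Through its locks, each thread displays a text and searches the next thread's text for a list of patterns. A match is a race, and it costs about as many slices as the pattern is long. The text is meant to be a computation history, and the patterns are the output of that same computation. Each phase of the computation prints short patterns that catch the first error of the next phase. An expensive pattern is thus needed only after a long, correct history.

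The construction for R3 also bears on the design of sliced reorderings. Farzan and Mathur motivate applying many slices at once by showing that sequences of single slices do not generate reads-from equivalence. Theorem 7.1 extends this, over a fixed two-thread alphabet, to every sound relation that admits constant-space monitors for all regular specifications.

**Organization.** Section 2 fixes notation and Section 3 proves the gap. Section 4 implements pattern matching with locks. Sections 5 and 6 use it to prove R2 and R3. Section 7 draws two consequences, Section 8 discusses related work, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Runs and sliced reorderings

**Runs.** We use the model of [FM26]. Fix threads $1,\dots,T$ and a finite set $\mathcal X$ of locations. A *run* is a word over the letters $\langle t,\mathtt r(x)\rangle$ and $\langle t,\mathtt w(x)\rangle$. An event is identified by its thread and its index within that thread. A read *reads from* the last preceding write to its location, if there is one.

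We write $\sigma\equiv_{\mathsf{rf}}\rho$ if the projections $\sigma|_t$ and $\rho|_t$ agree for every thread $t$, and every read has the same writer, or none, in both runs. In particular, reorderings preserve length. The closure of a language $L$ under $\equiv_{\mathsf{rf}}$ is $[L]$. The *serial form* of $\sigma$ is $\mathrm{ser}(\sigma)=\sigma|_1\cdots\sigma|_T$, and $\sigma$ is *serial* if it equals its serial form. A *context switch* is a pair of adjacent events of different threads.

**Slices.** For $k\ge0$, we write $\sigma\rightsquigarrow_k\rho$ if $\sigma\equiv_{\mathsf{rf}}\rho$ and $\rho$ is a concatenation of $k+1$ possibly empty *slices*, each of which orders its events as $\sigma$ does. A *drop* is a pair of adjacent events of $\rho$ that $\sigma$ orders the other way.

**Lemma 2.1.** Let $\sigma\equiv_{\mathsf{rf}}\rho$.

1. We have $\sigma\rightsquigarrow_k\rho$ iff there are at most $k$ drops. In particular, it suffices that $\rho$ has at most $k$ context switches.
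2. If $\sigma$ is serial and $\sigma\rightsquigarrow_k\rho$, then $\rho$ has fewer than $T(k+1)$ context switches.

*Proof.* No drop lies inside a slice, and cutting $\rho$ at all drops yields slices (cf. [FM26, Section 5.4]). Every drop is a context switch. A subsequence of a serial run consists of at most $T$ single-thread blocks. ∎

For a relation $R$ on runs, let $\mathsf{Pre}_R(L)=\{\sigma\mid\exists\rho\in L:(\sigma,\rho)\in R\}$. We write $\mathsf{Pre}_k$ when $R$ is $\rightsquigarrow_k$.

**Definition 2.2 (Rate of convergence).** For $\sigma\in[L]$, let $h_L(\sigma)$ be the least $k$ with $\sigma\in\mathsf{Pre}_k(L)$. Define
$$s_L(n)=\max\{h_L(\sigma)\mid\sigma\in[L],\ |\sigma|\le n\},$$
where $\max\varnothing=0$.

The function $s_L$ is nondecreasing, and $s_L(n)\le n-1$ for $n\ge1$. We use the following bound on the size of the monitor.

**Theorem 2.3** ([FM26, Theorem 7.4 and the state count after Corollary 7.5])**.** If $L$ has a DFA with $\mu$ states and $k\ge1$, then $\mathsf{Pre}_k(L)$ has an NFA with
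$$O\big((k+2)^{T+|\mathcal X|}\cdot2^{2(k+1)|\mathcal X|}\cdot\mu^{(k+1)\mu}\big)$$
states.

So for each regular $L$ there is a constant $c$ such that $2^{c(k+1)}$ states suffice for all $k\ge0$.

### 2.2 Lock programs

Divide the locations into *locks* and *data locations*. As in [FM26], $\mathtt{acq}(\ell)$ stands for $\mathtt w(\ell)$ and $\mathtt{rel}(\ell)$ stands for $\mathtt r(\ell)$. A *thread word* is a sequence of lock operations and writes to data locations, in which the operations on each lock $\ell$ form a word of $(\mathtt{acq}(\ell)\,\mathtt{rel}(\ell))^*$. An interleaving of thread words is *legal* if no lock is ever held by two threads.

In a legal interleaving, each release reads from its matching acquire. In an illegal one, some acquire falls inside another thread's critical section on the same lock, so some release does not. Hence the legal interleavings of given thread words form exactly one reads-from class. This class contains the serial interleaving.

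A *lock program* $P$ assigns a regular set of thread words to each thread. Its runs are the legal interleavings of one word per thread, and they form a regular language. A run is *racy* if two adjacent events of different threads write the same data location.

We write $h_P$ and $s_P$ for $h_L$ and $s_L$, where $L$ is the regular language of racy runs of $P$. The runs of $P$ are closed under $\equiv_{\mathsf{rf}}$. Thus $s_P(n)$ is the least $k$ for which the $k$-slice race monitor is exact on all runs of $P$ of length at most $n$.

## 3 The Gap

**Theorem 3.1 (Gap).** Let $L$ be regular, with $s_L$ unbounded. There is an $\varepsilon>0$ such that $s_L(n)\ge\varepsilon\log\log n$ for infinitely many $n$. If every run in $L$ is equivalent to its serial form, then the inequality holds for all large $n$. This applies in particular to the racy runs of a lock program.

*Proof.* Below, $c_1$ and $c_2$ depend only on $L$. By Theorem 2.3, the complement of $\mathsf{Pre}_k(L)$ has a DFA $\mathcal D_k$ with $d_k\le2^{2^{c(k+1)}}$ states.

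Since $s_L$ is unbounded, $\mathsf{Pre}_k(L)\setminus\mathsf{Pre}_{k-1}(L)$ is nonempty for infinitely many $k\ge1$. This language has an NFA with at most $2^{c(k+1)}d_{k-1}$ states, so it contains a run of some length $n_k\le2^{2^{c_1k}}$. Then
$$s_L(n_k)\ge k\ge(\log\log n_k)/c_1.$$
As $n_k>k$, the first claim follows.

Now suppose that every run in $L$ is equivalent to its serial form. Fix any $k$, and let
$$L_k=\{\rho\in L\mid\mathrm{ser}(\rho)\notin\mathsf{Pre}_k(L)\}.$$
If $L_k$ were empty, then by Lemma 2.1(2) every class meeting $L$ would contain a run of $L$ with fewer than $T(k+1)$ context switches. Lemma 2.1(1) would then bound $s_L$. So $L_k$ is nonempty.

An NFA for $L_k$ runs a $\mu$-state DFA for $L$. It also guesses, for each thread $t$, the state in which $\mathcal D_k$ enters the factor $\rho|_t$ of $\mathrm{ser}(\rho)$. It runs one copy of $\mathcal D_k$ per thread and verifies the guesses at the end. This takes at most $\mu\,d_k^{2T}\le2^{2^{c_2(k+1)}}$ states.

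Hence $L_k$ contains a run $\rho$ of at most this length, and $h_L(\mathrm{ser}(\rho))>k$. We have shown that $s_L\big(2^{2^{c_2(k+1)}}\big)>k$ for every $k$. The second claim follows by monotonicity. ∎

## 4 Pattern Matching with Locks

Let $\Gamma$ be a finite alphabet. An *atom* is a symbol $B$ or $B^*$, where $\varnothing\ne B\subseteq\Gamma$. The atom $B$ matches one letter of $B$, and $B^*$ matches any word over $B$. A *probe* $\pi$ is a sequence of atoms, read as a regular expression. It *occurs* in a word if it matches a factor of that word.

We write $|\pi|$ for the number of atoms and $\|\pi\|$ for the number of unstarred atoms. Inside a probe, a letter $c$ abbreviates the atom $\{c\}$.

### 4.1 Channels

A *channel* consists of a data location $u$ and a set of locks $Z=\Gamma\uplus\{\vdash,\triangleleft,\triangleright\}$. It is used by two threads, a *displayer* and a *prober*.

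**The displayer.** Write $z\to z'$ for $\mathtt{acq}(z')\,\mathtt{rel}(z)$. To display a text $c_1\cdots c_l$, the displayer executes the opening, then the code of each letter, and then the closing.

| Part | Code |
|---|---|
| opening | $\mathtt{acq}(\vdash)$; $\ {\vdash}\to\triangleleft$; $\ \mathtt w(u)$ |
| letter $c$ | $\triangleleft\to c$; $\ c\to\triangleright$; $\ \triangleright\to\triangleleft$; $\ \mathtt w(u)$ |
| closing | $\mathtt{rel}(\triangleleft)$ |

The displayer is *active* between the first and last events of this code. While active, it holds the lock of $Z$ that it acquired most recently, which we call its *current lock*. It *stands at $p$* if its current lock is $\triangleleft$ and it has made exactly $p$ acquisitions of locks in $\Gamma$. It *waits at $p$* if, in addition, its next event is $\mathtt w(u)$.

**The prober.** The *free set* is the set of locks of $Z$ that the prober does not hold. When the free set is $Y'$, the command $\mathsf{free}(Y)$ first acquires the locks in $Y'\setminus Y$ and then releases those in $Y\setminus Y'$, in a fixed order. The prober executes a bracketed probe $[\pi]$ symbol by symbol.

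| Symbol | Code |
|---|---|
| $[$ | $\mathsf{free}(\{\triangleleft\})$ |
| $B$ | $\mathsf{free}(B\cup\{\triangleleft\})$; $\ \mathsf{free}(B\cup\{\triangleright\})$; $\ \mathsf{free}(\{\triangleright,\triangleleft\})$; $\ \mathsf{free}(\{\triangleleft\})$ |
| $B^*$ | $\mathsf{free}(B\cup\{\triangleleft,\triangleright\})$; $\ \mathsf{free}(\{\triangleleft\})$ |
| $]$ | $\mathtt w(u)$; $\ \mathsf{free}(Z)$ |

Both threads may intersperse their code with events outside the channel.

**Lemma 4.1 (Channels match probes).** Suppose the displayer displays $c_1\cdots c_l$ and the prober executes $[\pi]$.

1. In a legal interleaving, suppose the displayer is active from the end of the code of $[$ until the end of the code of $\pi$. Then at these two moments it stands at positions $p$ and $p'$ such that $c_{p+1}\cdots c_{p'}$ matches $\pi$. Moreover, an event of the displayer occurs strictly inside the code of each unstarred atom.
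2. Suppose $c_{p+1}\cdots c_{p'}$ matches $\pi$, the displayer waits at $p$, the prober is about to start $[\pi]$, and events outside the channel never block. Then at most $6|\pi|+1$ single-thread blocks lead legally to a state in which the displayer waits at $p'$ and the prober is about to execute the write of $]$. The prober runs the last block.

*Proof.* (1) By legality, the current lock always belongs to the free set. It advances one place at a time along the sequence
$$\vdash,\ \triangleleft,\ c_1,\ \triangleright,\ \triangleleft,\ c_2,\ \triangleright,\ \triangleleft,\ \dots$$
After $[$ and after each atom the free set is $\{\triangleleft\}$, so the displayer stands at some position. Consider the time between two consecutive such moments, during which the atom $B$ or $B^*$ is executed. No letter outside $B$ is free, so the displayer passes only letters of $B$.

Suppose the atom is unstarred. Since $\mathsf{free}$ acquires before it releases, there is a moment when the free set is exactly $B$, and a later moment when it is exactly $\{\triangleright\}$. These moments divide the time into three periods. In the first, $\triangleright$ is never free. In the second, $\triangleleft$ is never free. In the third, no letter is free.

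The current lock therefore advances by exactly one place in each period, and exactly one letter is passed. The displayer acquires that letter after the prober releases it and before the prober reacquires it. This is strictly inside the code of the atom.

(2) The prober executes $[$. For an unstarred atom, alternate its four $\mathsf{free}$ commands with the three moves $\triangleleft\to c$, $c\to\triangleright$ and $\triangleright\to\triangleleft$ for the matched letter $c$. For a starred atom, let the displayer pass all the matched letters between the two $\mathsf{free}$ commands. In both cases, no thread acquires a lock that the other holds. Each atom adds at most three blocks of each thread. ∎

### 4.2 Three threads that search one another

A *script* is a word made of letters of $\Gamma$, atoms and brackets, such that erasing the letters leaves a word $[\pi_1]\cdots[\pi_r]$. The $\pi_j$ are the *probes* of the script. Its *text* is its projection to $\Gamma$.

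Given a regular set $K$ of scripts, we define a program $P(K)$ with three threads and three disjoint channels, both indexed modulo 3. Thread $t$ is the displayer on channel $t$ and the prober on channel $t+1$. It chooses a script $a_t\in K$. It then executes the opening, the code of each symbol of $a_t$ in order on the appropriate channel, and the closing.

Each symbol has a fixed nonempty code. Thus $P(K)$ is a lock program, and thread $t$ executes between $|a_t|$ and $O(|a_t|+1)$ events. We use three threads so that any two of them share only one channel.

**Proposition 4.2.** Let $\sigma$ be a run of $P=P(K)$ with scripts $a_1,a_2,a_3$.

1. If a probe $\pi$ of $a_t$ occurs in the text of $a_{t+1}$, then $\sigma$ is equivalent to a racy run, and $h_P(\sigma)\le6|\pi|+7$.
2. If $\sigma$ is serial and $\sigma\rightsquigarrow_k\rho$ for a racy $\rho$, then for some $t$ a probe $\pi$ of $a_t$ with $\|\pi\|\le k$ occurs in the text of $a_{t+1}$.

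*Proof.* (1) Postpone thread $t+2$ to the very end. Until then, only channel $t+1$ is shared. Run thread $t$ until it is about to start $[\pi]$, at which point it holds no lock of that channel. Run thread $t+1$ until it waits at the start of the occurrence. Apply Lemma 4.1(2), and execute the prober's write followed by the displayer's write. This is a race.

Now let thread $t$ complete $]$, and run threads $t+1$, $t$ and $t+2$ to completion, in that order. The resulting run is legal and has at most $6|\pi|+8$ blocks. Apply Lemma 2.1(1).

(2) The racing writes of $\rho$ belong to the two threads of one channel. The prober's write is in the closing bracket of some probe $\pi$. The prober holds $\vdash$ from the end of the matching $[$ until after its write.

The displayer's $\mathtt{acq}(\vdash)$ precedes both racing writes, so it must precede the end of that $[$. The displayer's closing follows both writes. Hence Lemma 4.1(1) applies, and $\pi$ occurs in the displayed text.

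The code of each unstarred atom spans an interval of $\rho$ that begins and ends with the prober and contains an event of the displayer. Since $\sigma$ is serial, this interval is not ordered as in $\sigma$, so it contains a drop. These intervals are disjoint. Thus $k\ge\|\pi\|$. ∎

## 5 Realizing the Rates Above the Gap

Call $f:\mathbb N_{>0}\to\mathbb N_{>0}$ *admissible* if it is nondecreasing, is computable in polynomial time with input and output in binary, and satisfies
$$f(n)=\Omega(\log\log n),\qquad f(n)\le n,\qquad f(2n)=O(f(n)).$$

**Theorem 5.1 (Admissible rates occur).** For every admissible $f$ there is a three-thread lock program $P$ with $s_P(n)=\Theta(f(n))$. The set of locations does not depend on $f$, and every run of $P$ is equivalent to a racy run.

**Overview.** We take $P=P(K)$, where the scripts in $K$ are meant to record the computation of a Turing machine $M$. A finite automaton can check that each recorded step is legal, but not that consecutive steps fit together. We give each tape cell a binary address, so that short probes can detect a misfit. The machine prints these probes before they are needed.

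### 5.1 Scripts that record a computation

Our machines are deterministic and have one right-infinite tape, initially blank, over the symbols $0$, $1$ and blank. A *tape word* lists the cells visited so far, with the scanned cell marked. Let $D$ consist of the six possible cell contents and a padding symbol $\square$. Put
$$E=D\times D,\qquad\Gamma=\{0,1,\diamond,\#,\dashv\}\uplus E.$$
Control states are not recorded, so $\Gamma$ does not depend on the machine. In each step, $M$ may also *print* one atom or bracket, or issue a *fill*.

**Rows.** Consider a step from a state $q$ and tape word $C$ to a state $q'$ and tape word $C'$. Note that $|C|\le|C'|\le|C|+1$. Pad both tape words with $\square$ to length $b=|C'|+1$, and let $\gamma_i\in E$ be the pair of old and new contents of cell $i$. A *row* for this step is a word
$$\diamond\,x_1\,\gamma_1\ \diamond\,x_2\,\gamma_2\ \cdots\ \diamond\,x_b\,\gamma_b\ \#$$
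with *addresses* $x_1=1$ and $x_2,\dots,x_b\in\{0,1\}^*$. If the step prints a symbol, that symbol is appended to the row. If it issues a fill, the wildcard atom $\Gamma$ is inserted after every letter of the row.

Let $R_1,R_2,\dots$ be the rows of the actual computation of $M$, with the *correct* addresses $x_i=\mathrm{bin}(i)$. The computation will be divided into *phases* $m_0,m_0+1,\dots$. A phase ends exactly when $M$ enters a distinguished state $q_{\mathsf{end}}$, and each phase outputs a sequence of bracketed probes. Let $W_m$ be the concatenation of the rows up to the end of phase $m$.

**The language $K$.** Let $K$ consist of all scripts
$$W_{m_0}\,R'_1\cdots R'_r\,{\dashv}\qquad(r\ge0)$$
for which there are states $q_0,\dots,q_r$ with $q_0=q_r=q_{\mathsf{end}}$ such that each $R'_j$ is a row for *some* step from $q_{j-1}$ to $q_j$. The tape words of different rows need not agree.

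A finite automaton can check each row and carry the state to the next row. So $K$ is regular, and it contains every $W_m{\dashv}$. A row determines its old tape word and $M$ is deterministic. Therefore, as long as the rows of a script are the actual rows, the states $q_j$ are the actual states.

**Tests.** For $i\ge1$, write the probe $\mathrm{bin}(i+1)\,E$ as $B_1\cdots B_l$, and put $G=\Gamma\setminus\{\#\}$. The *tests for address $i$* are the probes
$$\diamond\ \mathrm{bin}(i)\ E\ \diamond\ B_1\cdots B_{j-1}\ (\Gamma\setminus B_j)\qquad(1\le j\le l)\tag{A}$$
and, for each $d\in D$, the probe
$$\diamond\ \mathrm{bin}(i)\ (D\times\{d\})\ G^*\ \#\ G^*\ \diamond\ \mathrm{bin}(i)\ \big((D\setminus\{d\})\times D\big).\tag{B}$$
Test (A) finds a wrong address after address $i$. Test (B) finds two consecutive rows that disagree about cell $i$. Each test has $O(\log(i+1))$ atoms.

**Lemma 5.2 (Tests catch the first error).**

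1. No test occurs in the text of any $W_m{\dashv}$.
2. Suppose the first rows of $a\in K$ are $R_1,\dots,R_j,R'$, with $R'\ne R_{j+1}$. Let $C$ be the actual tape word after $j$ steps. Then a test for some address $i\le|C|+1$ occurs in the text of $a$.

*Proof.* (1) All addresses are correct, so $\diamond\,\mathrm{bin}(i)\,E$ matches only the $i$-th cell of a row. If $\diamond$ follows that cell, it is followed in turn by $\mathrm{bin}(i+1)$ and a letter of $E$. This rules out (A). If two consecutive rows both have an $i$-th cell, then its new content in the first row is its old content in the second. This rules out (B).

(2) Since $a$ begins with $W_{m_0}$, we have $j\ge1$. Suppose one of the first $|C|+2$ cells of $R'$ has a wrong address, and let cell $i+1$ be the first such cell. Then $1\le i\le|C|+1$. Addresses contain no letter of $E$, so $x_{i+1}\gamma_{i+1}$ deviates from $\mathrm{bin}(i+1)\,E$ at a position that both have. The first deviation gives an occurrence of (A).

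Otherwise, let $\tilde C$ be the old tape word of $R'$. If $\tilde C=C$, then $R'$ describes the actual next step and has at most $|C|+2$ cells, all correctly addressed. This would give $R'=R_{j+1}$.

So $\tilde C\ne C$, and the words $C\square$ and $\tilde C\square$ differ at some position $i\le\min(|C|,|\tilde C|)+1$. Both $R_j$ and $R'$ have a correctly addressed $i$-th cell. Its new content in $R_j$ differs from its old content in $R'$. Hence (B) occurs. ∎

### 5.2 A machine that prints its own tests

Choose an integer $\kappa\ge2$ such that $f(2^m)$ can be computed from $m$ in $O(m^\kappa)$ steps. Let $v_m=m^{\kappa+1}$, and define the *long probe*
$$\lambda_m=\underbrace{\Gamma\,\Gamma\cdots\Gamma}_{f(2^m)}\ \diamond\ \mathrm{bin}(v_m+1)\ E\ \#\ {\dashv}.$$
The machine $M$ first writes down $m_0$. In phase $m$ it does the following.

1. It extends the visited part of the tape to exactly $v_m$ cells. The rest of the phase stays within these cells. Each remaining row of the phase therefore has the same number $r_m=O(v_m\log v_m)$ of letters.
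2. It prints, in brackets, every test for every address $i\le v_{m+1}+1$.
3. It outputs $[\lambda_m]$. For the wildcards, it issues $\lfloor f(2^m)/r_m\rfloor$ fills and prints the remaining ones individually.
4. It counts down from $\lceil2^m/r_m\rceil+1$, increments $m$, and enters $q_{\mathsf{end}}$.

These tasks need $O(m^\kappa)$ cells of work space, with a constant that does not depend on $m_0$. We fix $m_0$ so large that this fits within $v_m$ cells for all $m\ge m_0$.

Counting down from $z$ with a binary counter takes $O(z+1)$ steps, and at least $z$ steps. Apart from the countdowns for the fills and for task 4, a phase takes time polynomial in $m$. Since $f(2^m)\le2^m$, phase $m$ has $O(2^m/r_m)+m^{O(1)}$ rows, each with at most $2r_m$ symbols. By task 4, at least $2^m$ letters precede its last row. Summing over the phases gives
$$2^m\le|W_m|=O(2^m).\tag{1}$$

It also follows that $\lambda_m$ occurs in the text of $W_m{\dashv}$. For $m'<m$, the probe $\lambda_{m'}$ does not occur there, because the last cell before $\dashv$ has address $v_m+1$.

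### 5.3 Putting it together

*Proof of Theorem 5.1.* Let $P=P(K)$. Its locations depend only on $\Gamma$.

**Upper bound.** Let $\sigma$ be any run of $P$, of length $n$, with scripts $a_1,a_2,a_3$. Let $m\ge m_0$ be the largest index such that all three scripts begin with the rows of $W_m$. By (1), $2^m\le n$.

Choose $t$ such that $a_{t+1}$ does not begin with the rows of $W_{m+1}$. There are two cases.

- *All rows of $a_{t+1}$ are the actual ones.* Its last row enters $q_{\mathsf{end}}$, so it ends a phase. Thus $a_{t+1}=W_m{\dashv}$, and $\lambda_m$ occurs in its text.
- *Some row of $a_{t+1}$ is wrong.* The first wrong row stands in place of a row of phase $m+1$. The actual tape word at that point has length at most $v_{m+1}$. By Lemma 5.2(2), a test for some address $i\le v_{m+1}+1$ occurs in the text.

In both cases the probe that occurs was output in phase $m$, so it is a probe of $a_t$. It has at most $f(2^m)+O(\log m)$ atoms. By Proposition 4.2(1), $\sigma$ is equivalent to a racy run, and
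$$h_P(\sigma)\le6f(n)+O(\log\log n)=O(f(n)).$$

**Lower bound.** Let $\sigma_m$ be the serial run in which all three scripts are $W_m{\dashv}$. By (1), $|\sigma_m|\le c\,2^m$ for a constant $c$. The probes of these scripts are tests, together with $\lambda_{m_0},\dots,\lambda_m$. Only $\lambda_m$ occurs in their text. Proposition 4.2(2) therefore gives
$$h_P(\sigma_m)\ge\|\lambda_m\|\ge f(2^m).$$

Given a large $n$, take the largest $m$ with $c\,2^m\le n$. Then $s_P(n)\ge f(2^m)$. Since $n<2c\,2^m$, admissibility gives $f(n)=O(f(2^m))$. ∎

**Corollary 5.3.** It is undecidable whether $s_P$ is bounded for a given three-thread lock program $P$.

*Proof.* Fix an admissible $f$, and let a Turing machine $N$ be given. After task 1 of phase $m$, let $M$ simulate $m$ steps of $N$ on blank tape. If $N$ halts, $M$ stops in a new state that has no transitions.

The simulation uses $O(m)$ cells, with a constant computable from $N$, so a suitable $m_0$ is computable. We may assume that $N$ runs for more than $m_0$ steps, as this can be checked directly. If $N$ never halts, the proof above gives $s_P=\Theta(f)$. If $N$ halts, there are finitely many phases, and the upper bound argument gives a constant. ∎

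**Remark 5.4.** If arbitrary regular specifications are allowed, two threads that only read suffice for every admissible rate. Give each script symbol its own location, and let each thread read the symbols of a script in $K$. All interleavings of two scripts are then equivalent.

Let $L$ consist of the interleavings $\eta_0\theta_0\cdots\eta_{r+1}\theta_{r+1}$ of the following form. The $\eta_j$ belong to one thread and the $\theta_j$ to the other. The block $\eta_0$ ends with the opening bracket of a probe with $r$ atoms. For $1\le j\le r$, the block $\eta_j$ ends with the $j$-th atom, and the text of $\theta_j$ matches that atom.

An NFA can check this form. Such a run has at most $2r+3$ context switches, and each unstarred atom forces a drop relative to the serial run. So both parts of Proposition 4.2 hold, with threads indexed modulo 2, and the same proof gives $s_L=\Theta(f)$.

## 6 Specifications Whose Rate Stalls

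The second claim of Theorem 3.1 relies on serial runs. We now use two reads across threads to exclude them. Every run, including the observed one, must then carry out a pattern match.

Let $N$ be a machine as in Section 5.1, without output, that runs forever. It has a distinguished *signal* state, which it does not enter in its first step. Let $H(N)$ be the set of all $v$ such that $N$ at some time enters the signal state with exactly $v$ cells visited.

**Proposition 6.1.** Over a fixed two-thread alphabet, one can compute from $N$ two disjoint regular languages $L$ and $L'$ with the following properties.

1. $L\cup L'$ is closed under $\equiv_{\mathsf{rf}}$.
2. Call a reads-from class *mixed* if it meets both $L$ and $L'$. There is one mixed class for each $v\in H(N)$, and there are no others. The runs in the class for $v$ have a length $n_v$ with $v^2\le n_v\le2^{O(v)}$.

*Proof.* **Computations.** A *bare row of width $v$* describes a step of $N$ whose new tape word has length at most $v$. It is the word in $E^v$ that pairs the old and new tape words, both padded with $\square$ to length $v$. Add three separators
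$$\alpha=(\mathsf a,\mathsf b),\qquad\beta=(\mathsf b,\#),\qquad\delta=(\#,\#),$$
where $\mathsf a$ and $\mathsf b$ are new symbols. Let $E'=E\cup\{\alpha,\beta,\delta\}$, and let $\mathrm{old}$ and $\mathrm{new}$ be the two letterwise projections.

Let $J$ be the set of words
$$z=\alpha\,U_1\,\beta\,U_2\,\delta\,U_3\,\delta\cdots U_r\,\delta\qquad(r\ge2)$$
that satisfy three conditions:

- The $U_j$ are bare rows of arbitrary widths, and each starts in the state in which the previous one ends.
- $U_1$ starts from the initial state and tape word.
- $U_r$ is the first row that enters the signal state and has no $\square$ in its new contents.

The set $J$ is regular. By the third condition, no word of $J$ is a proper prefix of another. Let $J'=J\cdot\{(d,d)\mid d\in D\}^+\cdot\delta$.

**Two ways to match.** Use the text alphabet $\Gamma'=E'\times\{0,1\}$. For $e\in E'$, put
$$B(e)=\{(e,0)\}\cup\{(e',1)\mid\mathrm{old}(e')=\mathrm{new}(e)\}.$$
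For $z=z_1\cdots z_l\in J$ and $y=y_1y_2\cdots\in J'$, define a probe and a text:
$$\pi(z)=B(z_1)\,\Gamma'\,B(z_2)\cdots\Gamma'\,B(z_l),\qquad x(y)=(y_1,0)(y_1,1)(y_2,0)(y_2,1)\cdots.$$

We have $B(\alpha)=\{(\alpha,0),(\beta,1)\}$, and each of these two letters appears once in $x(y)$. So there are just two possible occurrences of $\pi(z)$.

- The *early* occurrence starts at $(\alpha,0)$. It exists iff $z$ is a prefix of $y$.
- The *late* occurrence starts at $(\beta,1)$. It exists iff $\mathrm{new}(z)$ is a prefix of $\mathrm{old}(y')$, where $y'$ is the suffix of $y$ that begins with $\beta$.

Since $J$ is prefix-free, the first condition says that $y=z\,U_{r+1}\,\delta$, where $U_{r+1}$ consists of pairs $(d,d)$. Given this, the second says that $\mathrm{new}(U_j)=\mathrm{old}(U_{j+1})$ for $1\le j\le r$.

Thus both occurrences exist exactly when all rows have one width $v$, the word $z$ records the actual computation up to its first signal with $v$ visited cells, and $U_{r+1}$ repeats the last tape word. There is one such pair $(z,y)$ for each $v\in H(N)$. In this pair $r\ge v-1$. Also $r\le2^{O(v)}$, because no configuration repeats before that signal.

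**Runs.** Take one channel over $\Gamma'$ and two further locations, $\mathit{go}$ and $\mathit{done}$.

- Thread 1 reads $\mathit{go}$, executes $[\pi(z)]$, and writes $\mathit{done}$.
- Thread 2 displays $x(y)$. It writes $\mathit{go}$ just after $\mathtt{acq}(\vdash)$, and it reads $\mathit{done}$ just before its closing.

Let $S$ be the set of legal interleavings, over all $z\in J$ and $y\in J'$, in which each of the two new reads follows the corresponding write. The set $S$ is regular. As in Section 2.2, the runs of $S$ for one pair $(z,y)$, if there are any, form exactly one reads-from class.

Let $L$ consist of the runs of $S$ in which thread 2 has acquired no lock in $\Gamma'$ by the time thread 1 completes $[$. Let $L'=S\setminus L$. Both languages are regular, and (1) holds.

In every run of $S$, thread 2 is active throughout the code of thread 1. By Lemma 4.1(1), a run in $L$ yields the early occurrence and a run in $L'$ yields the late one. Conversely, given an occurrence, run thread 2 until it waits at its start, let thread 1 read $\mathit{go}$, and apply Lemma 4.1(2). Then finish thread 1 and thread 2, in that order. This gives a run in $L$ for the early occurrence and a run in $L'$ for the late one.

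So a class is mixed iff both occurrences exist. For the pair of width $v$, the word $y$ has $r+1\ge v$ rows of width $v$. The length of the runs lies between $|y|$ and $O(|y|)$, which proves (2). ∎

At most $\sqrt n$ of the numbers $n_v$ are at most $n$, whereas the set of lengths of an infinite regular language contains an infinite arithmetic progression. This gives:

> **(∗)** If $H(N)$ is infinite, then no regular language has $\{n_v\mid v\in H(N)\}$ as its set of lengths.

**Theorem 6.2 (Stalling and undecidability).** The following hold over the two-thread alphabet of Proposition 6.1.

1. For every computable, nondecreasing, unbounded $g:\mathbb N\to\mathbb N$, there is a regular $L$ such that $s_L$ is unbounded and $s_L(n)\le g(n)$ for infinitely many $n$.
2. Given a finite automaton for $L$, deciding whether $s_L$ is bounded is $\Sigma^0_2$-complete.

*Proof.* Take $L$ from Proposition 6.1. The runs with $h_L>0$ are those of $[L]\setminus L$, and their set of lengths is $\{n_v\mid v\in H(N)\}$. Hence
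$$s_L(n)\le\max\{n_v\mid v\in H(N),\ n_v\le n\}.\tag{2}$$
So $s_L$ is bounded if $H(N)$ is finite. Conversely, if $s_L\le k$, then $[L]\setminus L=\mathsf{Pre}_k(L)\setminus L$ is regular, and (∗) shows that $H(N)$ is finite.

(1) Let $N$ work in rounds. In a round that starts with $v$ visited cells, it searches for an $n$ with $g(n)\ge2^{2^v}$. It then makes sure that more than $\max(n,v)$ cells have been visited, and signals. The set $H(N)$ is infinite, so $s_L$ is unbounded.

For consecutive elements $v<v'$ of $H(N)$, inequality (2) gives $s_L(v'-1)\le2^{O(v)}$, while $g(v'-1)\ge2^{2^v}$. So $s_L(v'-1)\le g(v'-1)$ whenever $v$ is large.

(2) The value $s_L(n)$ is computable from $L$ and $n$, so boundedness is in $\Sigma^0_2$. For hardness, finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [Soa87]. Given such a set, let $N$ enumerate it, running forever. For each new element, $N$ visits a new cell and signals. Then $H(N)$ is finite iff the set is finite. ∎

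## 7 Discussion

### 7.1 Sequencing monitorable moves

Call a relation $R\subseteq{\equiv_{\mathsf{rf}}}$ *monitorable* if $\mathsf{Pre}_R(L)$ is regular for every regular $L$. Each $\rightsquigarrow_k$ is monitorable. So is a single swap of adjacent independent events [FM26, Section 9.1], and so is any finite union of monitorable relations.

Trace equivalence is therefore generated by a monitorable relation. Farzan and Mathur show that reads-from equivalence is not generated by the particular relation $\rightsquigarrow_1$ [FM26, Theorem 3.3]. No other monitorable relation generates it either.

**Theorem 7.1.** Over the two-thread alphabet of Proposition 6.1, the reflexive, symmetric and transitive closure of every monitorable relation is strictly smaller than $\equiv_{\mathsf{rf}}$.

*Proof.* Choose $N$ with $H(N)$ infinite, and take $L$ and $L'$ from Proposition 6.1. Suppose that the closure of a monitorable relation $R$ equals $\equiv_{\mathsf{rf}}$. Every mixed class lies in $L\cup L'$ and is connected by $R\cup R^{-1}$. It therefore contains a pair of $R$ with one run in $L$ and the other in $L'$. The regular language
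$$\big(L\cap\mathsf{Pre}_R(L')\big)\cup\big(L'\cap\mathsf{Pre}_R(L)\big)$$
thus meets every mixed class. Since $R\subseteq{\equiv_{\mathsf{rf}}}$, it meets no other class. This contradicts (∗). ∎

### 7.2 Context bounding

For a lock program $P$, let $c_P(n)$ be the least bound with the following property: whenever thread words of total length at most $n$ have a racy legal interleaving, they have one with at most $c_P(n)$ context switches. Lemma 2.1 gives
$$s_P(n)\le c_P(n)<T\,(s_P(n)+1).$$
Our results on lock programs therefore carry over to context bounds in the style of [QR05]. The function $c_P$ is either bounded or $\Omega(\log\log n)$, and every admissible rate occurs with three threads.

## 8 Related Work

The closest work is [FM26], which supplies sliced reorderings, the bound $n-1$, and the automaton of Theorem 2.3. Combined with that theorem, the linear space lower bound of [FM24] already shows that $s_L$ can be unbounded. The proof in [FM24] compares two strings through a chain of overlapping write–read pairs. The use of non-nested locks to make threads advance together goes back to Kahlon, Ivančić and Gupta [KIG05]. Our channels build on these two ideas. Zhang and Viswanathan [ZV26] study a different parameter for race prediction, the distance between the racing events.

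The threshold $\log\log n$ is familiar from the least amount of space that lets a Turing machine accept a nonregular language [SHL65, BGRY14]. Theorem 3.1 is a shortest-witness argument in that tradition. Using binary addresses to certify ever longer words is also classical [SHL65, Sto74], as is describing faulty computations by regular expressions [MS72]. Obtaining valid computations as the conjunction of two simple checks, as we do in Section 6, is due to Hartmanis [Har67]. What Section 5 adds is that the checking expressions are themselves part of the untrusted run, and are validated through races by expressions that appear earlier.

Related boundedness questions arise elsewhere in automata theory. Kuperberg and Martens [KM20] prove that containment of transducers up to an unknown bounded resynchronization is undecidable. Pighizzini [Pig26] shows that the number of turns of a pushdown automaton accepting a bounded language is either bounded or grows linearly. Theorem 5.1 rules out such a dichotomy for slices.

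## 9 Conclusion and Future Work

For races in a lock program, either a fixed number of slices is exact or $\Omega(\log\log n)$ slices are needed. Three threads realize every admissible rate from $\log\log n$ to $n$, and it is undecidable which side of the gap a program lies on. For general regular specifications, the lower bound holds infinitely often, and it cannot be made to hold at all large lengths.

Our programs use three threads and non-nested locks. Remark 5.4 needs only two threads, but it uses a more elaborate specification. We do not know whether the races of a *two-thread* lock program can have an unbounded but subpolynomial rate.
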